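# The Worst-Case RMS of Resubstitution for Linear Discriminant Analysis over All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest root-mean-square (RMS) error that the resubstitution estimator can have for linear discriminant analysis, over all pairs of class-conditional distributions. With $p$ features and $n$ sample points, it is asymptotic to $\sqrt{p/(2\pi n)}$ as $p\to\infty$ and $p/n\to0$, however slowly. No moment or regularity condition is imposed. The covariance matrix in the discriminant may be fixed, estimated, or regularized, and the class sizes may differ. For equal class sizes, two identical Gaussian populations are asymptotically least favorable, so the Gaussian sample size formula of Zollanvari, Braga-Neto, and Dougherty is distribution-free to leading order. Uniform convergence over linear classifiers must lose a factor of at least two in sample size. Leave-one-out, by contrast, admits no distribution-free RMS bound that tends to zero.

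**Index Terms**

Linear discriminant analysis, Error estimation, Resubstitution, RMS, Distribution-free bounds, Least favorable distribution, Double asymptotics

## I. INTRODUCTION

Linear discriminant analysis (LDA) goes back to Fisher [1] and Anderson [2]. When data are scarce, the error of the designed classifier must be estimated from the sample used to design it, and one would like to know beforehand how large that sample should be. There are two traditions for answering this. One assumes Gaussian populations and obtains precise formulas. The other assumes nothing and obtains conservative bounds.

Zollanvari, Braga-Neto, and Dougherty [3] carried out the Gaussian analysis for resubstitution and leave-one-out. They approximated the RMS of each estimator, maximized it over the Mahalanobis distance, and converted the maximum into a sample size. Their sample sizes are at most a few hundred per class, whereas the distribution-free calculation they use for comparison calls for about 140,000. This suggests a question that we have not seen posed: *if the RMS is maximized over all distributions, and not only over the Gaussian model, how much larger does it become?*

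We show that for resubstitution with equal class sizes it does not become larger at all, to leading order. Heavy tails, atoms, unequal covariances, and near-collinearity cannot make resubstitution asymptotically worse than it is on Gaussian noise. For leave-one-out, which is the better estimator in the tables of [3], the answer is the opposite: its worst-case RMS stays bounded away from zero at every sample size.

Section II defines the classifier and the estimators, and Section III defines the performance criterion. Section IV reviews earlier work and states the main results. Section V treats sample size and shows where the Gaussian formula stops being exact. Section VI contains concluding remarks. All proofs are given in the appendices.

## II. THE DISCRIMINANT AND ITS ERROR ESTIMATORS

Let $\Pi_0,\Pi_1$ be arbitrary probability distributions on $\mathbb R^p$. The sample consists of $n=n_0+n_1$ independent points, of which $n_c$ come from $\Pi_c$. Write $\alpha_c=n_c/n$. With $\bar x_0,\bar x_1$ the sample means, put $d=\bar x_0-\bar x_1$ and $\bar x=(\bar x_0+\bar x_1)/2$. Anderson's statistic is

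$$W(x)=(x-\bar x)^T\Gamma^{-1}d, \tag{1}$$

and $x$ is assigned to $\Pi_0$ if and only if $W(x)>0$. We allow two choices of $\Gamma$:

1. $\Gamma$ is a fixed positive definite matrix. This includes the known-covariance discriminant of [3].
2. $\Gamma=\hat\Sigma+\Lambda$, where $\hat\Sigma$ is the pooled sample covariance matrix and $\Lambda$ is fixed and positive semidefinite. The usual plug-in rule has $\Lambda=0$.

If $\Gamma$ is singular, $W(x)\in[-\infty,\infty]$ is defined by replacing $\Gamma$ with $\Gamma+tI$ and letting $t\downarrow0$.

Let $\epsilon_c$ be the probability, given the sample, that a new point from $\Pi_c$ is misclassified. We take the class proportions as the prior probabilities, so the actual error is

$$\epsilon=\alpha_0\epsilon_0+\alpha_1\epsilon_1. \tag{2}$$

The *resubstitution estimator* $\hat\epsilon^r$ is the fraction of sample points that the classifier misclassifies. The *leave-one-out estimator* $\hat\epsilon^l$ is the corresponding fraction when each point is classified by the discriminant designed without it.

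## III. CRITERIA FOR WORST-CASE PERFORMANCE

For an estimator $\hat\epsilon$, let $\mathrm{Bias}[\hat\epsilon]=E[\hat\epsilon-\epsilon]$ and $\mathrm{RMS}[\hat\epsilon]=\sqrt{E[(\hat\epsilon-\epsilon)^2]}$. The smallest distribution-free RMS bound is

$$\kappa_{\hat\epsilon}(n_0,n_1,p)=\sup_{\Pi_0,\Pi_1}\mathrm{RMS}[\hat\epsilon]. \tag{3}$$

We study it under the conditions

$$p\to\infty,\qquad p/n\to0,\qquad \min(\alpha_0,\alpha_1)\ge\alpha, \tag{4}$$

where $\alpha>0$ is fixed. No rate is imposed on $p/n$. A result under (4) therefore also describes the Raudys-Kolmogorov limit $p/n\to\lambda$, to leading order in small $\lambda$.

## IV. DISTRIBUTION-FREE DOUBLE ASYMPTOTIC ANALYSIS

### A. Previous Work

The dependence of resubstitution bias on $p/n$ in the Gaussian model was studied by Foley [4] and Raudys [5]. For a known common covariance matrix and $n_0=n_1$, the approximate RMS bound in [3, eq. (90)] is, in our notation,

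$$\kappa^{G}(n,p)=\sqrt{\Big(\frac12-\Phi_*\Big)^2+\frac{\Phi_*(1-\Phi_*)}{n}},\qquad \Phi_*=\Phi\Big(-\sqrt{p/n}\Big), \tag{5}$$

where $\Phi$ is the standard normal distribution function. Random matrix methods extend the analysis of LDA beyond Gaussian populations, but retain assumptions on their form [6], [7].

Distribution-free bounds for resubstitution rest on the theory of Vapnik and Chervonenkis (VC) [8], which Devroye and Wagner applied to linear rules [9], [10]. With chaining, this theory gives $\kappa_{\hat\epsilon^r}\le C\sqrt{p/n}$ for a universal constant $C$ [11]. The tightness of such bounds for halfspaces was recently examined by Kontorovich and Larsen [12]. These results treat all linear classifiers simultaneously, and Theorem 3 below shows that no result of that kind can give the correct constant for LDA.

### B. Resubstitution Error Estimator

**Theorem 1:** Under (4), uniformly over the choices of $\Gamma$ in Section II,

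$$\kappa_{\hat\epsilon^r}(n_0,n_1,p)=(1+o(1))\sqrt{\frac{p}{2\pi n}}. \tag{6}$$

The same formula holds for $\sup_{\Pi_0,\Pi_1}|\mathrm{Bias}[\hat\epsilon^r]|$. Both suprema are asymptotically attained by $\Pi_c=N(0,\alpha_c^2\Sigma)$, where $\Sigma=\Gamma$ in case 1 and $\Sigma$ is a sufficiently large multiple of the identity in case 2.

*Proof:* Appendices A and B. ∎

The upper bound is the difficult part. We first set aside the sample points whose contribution is negligible. We then show that the classifier is determined, up to $o(p)$ bits, by a slightly noisy version of one sum of independent vectors in $\mathbb R^{p+1}$. Such a sum reveals about each sample point only what a Gaussian sum would reveal, and this produces the constant $E[N(0,1)_+]=1/\sqrt{2\pi}$.

Several devices come from elsewhere. Measuring information relative to a supersample follows Steinke and Zakynthinou [13]. The exchangeable-pair identity in Lemma 2 is due to Bonis [14]. Conditioning on a few coordinates to reduce dependence is used as in [15], leverage is controlled by a subsample as in [16], and distances to subspaces are bounded as in [17]. The main new step is the entropy bound of Lemma 1, which needs no assumption on the probability mass near the decision boundary.

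### C. Leave-one-out Error Estimator

Kearns and Ron [18] showed that small VC dimension alone does not make leave-one-out accurate. An elementary example shows that the failure occurs for LDA itself.

**Theorem 2:** For all $p\ge1$, all $n_0,n_1\ge2$, and every choice of $\Gamma$,

$$\kappa_{\hat\epsilon^l}(n_0,n_1,p)\ge\frac{n_0-1}{n\sqrt e}. \tag{7}$$

*Proof:* Appendix C. ∎

For equal class sizes, the right side of (7) tends to about $0.30$.

## V. CONSEQUENCES FOR RMS BOUNDS

### A. Sample Size Calculation

Expanding $\Phi$ at zero in (5) and applying Theorem 1 gives, under (4),

$$\frac{\kappa_{\hat\epsilon^r}(n/2,n/2,p)}{\kappa^G(n,p)}\to1. \tag{8}$$

This covers the estimated covariance matrix, for which [3] offered Monte Carlo evidence in the Gaussian model. By (6), the total sample size beyond which $\mathrm{RMS}[\hat\epsilon^r]\le r$ for all populations is

$$n\sim\frac{p}{2\pi r^2}\qquad(p\to\infty,\ r\to0). \tag{9}$$

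Formula (9) does not depend on the class proportions, but the common-covariance Gaussian answer does. At zero Mahalanobis distance and small $p/n$, Theorems 1 and 2 of [3] give a bias whose leading term has magnitude $2\sqrt{\alpha_0\alpha_1}\sqrt{p/(2\pi n)}$. Thus the common-covariance model understates the worst case when the class sizes differ.

### B. Comparison with Uniform Convergence Bounds

Write $\epsilon(\psi)$ and $\hat\epsilon^r(\psi)$ for the actual and apparent errors of a classifier $\psi$.

**Theorem 3:** Under (4), with $n_0=n_1$, there are populations for which

$$E\Big[\sup_{\psi\ \mathrm{linear}}\big(\epsilon(\psi)-\hat\epsilon^r(\psi)\big)\Big]\ge(\sqrt2-o(1))\sqrt{\frac{p}{2\pi n}}. \tag{10}$$

*Proof:* Appendix D. ∎

Any bound valid for all linear rules therefore asks, asymptotically, for at least twice the sample size in (9).

### C. Fixed Ratio of Dimensionality to Sample Size

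The condition $p/n\to0$ cannot be removed from (8).

**Theorem 4:** Let $\Gamma=I$, $n_0=n_1$, $p\to\infty$, and $p/n\to\lambda>0$. Then, as $\lambda\downarrow0$,

$$\liminf\kappa_{\hat\epsilon^r}\ge\sqrt{\frac{\lambda}{2\pi}}\Big(1-\frac\lambda8+O(\lambda^2)\Big),\qquad \lim\kappa^G=\sqrt{\frac{\lambda}{2\pi}}\Big(1-\frac\lambda6+O(\lambda^2)\Big). \tag{11}$$

*Proof:* Appendix E. ∎

## VI. CONCLUSION

The worst-case RMS of resubstitution for LDA is asymptotic to $\sqrt{p/(2\pi n)}$, and Gaussian populations attain it. For equal class sizes, the Gaussian assumption behind the sample sizes of [3] is thus unnecessary to leading order for resubstitution, whereas leave-one-out cannot do without some assumption. Our proof gives no useful rate for the $o(1)$ term in (6), so (9) is not a finite-sample guarantee. A quantitative version, and the exact worst case at a fixed positive ratio $p/n$, remain open.

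## APPENDIX A
## PROOF OF THEOREM 1: UPPER BOUND

Put $q=p+1$. We write $|u|_D^2=u^TDu$, use $\preceq$ for the semidefinite order, and let $\mathbb B(t)$ be the centered Euclidean ball of radius $t$. Constants $C$ depend only on $\alpha$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters introduced below, but never on the populations or on $\Gamma$.

### A. Standard Results

In (F1)–(F4), $D$ ranges over a class of sets of VC dimension $O(q)$. We use only halfspaces and Boolean combinations of two halfspaces. For independent points $w_1,\dots,w_s$, let $N(D)$ be the number that fall in $D$.

**(F1)** The $L^4$ norm of $\sup_D|N(D)-EN(D)|$ is at most $C\sqrt{sq}$. The points need not be identically distributed [11].

**(F2)** If the points have common law $\nu$, $s\le n$, and $\gamma\le1/4$, then [19]
$$E\sup_{\nu(D)\le\gamma}|N(D)-s\nu(D)|\le C\sqrt{nq\gamma\log(1/\gamma)}+Cq\log(1/\gamma).$$

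**(F3)** If the points have common law $\nu$ and $s,q\le n$, then $E\sup_D(s\nu(D)-2N(D))_+\le Cq\log(en/q)$. This is the integrated relative deviation inequality [20, Thm. 5.1].

**(F4)** For each $\nu$, some set of at most $C(q/\gamma)\log(1/\gamma)$ points meets every $D$ with $\nu(D)\ge\gamma$ [21].

**(F5)** A convex $L$-Lipschitz function $f$ of a uniformly permuted vector in $[0,1]^s$ satisfies $P(|f-Ef|\ge t)\le2e^{-ct^2/L^2}$, with $c$ universal [22, Thm. 3.1]. By conditioning, a function of two independently permuted vectors satisfies the bound $4e^{-ct^2/(4L^2)}$.

**(F6)** A sum of independent centered real variables, each bounded in absolute value by $t$, is within Wasserstein-1 distance $Ct$ of the centered normal law with the same variance [23].

We also use a leverage bound. Let $w,w_1,\dots,w_s\in\mathbb R^q$ be i.i.d., with $S=\sum w_iw_i^T$ almost surely invertible, and put $u=w^TS^{-1}w$. The leverage of $w$ among all $s+1$ points is $u/(1+u)$, and by symmetry its mean is $q/(s+1)$. Hence

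$$P(w^TS^{-1}w>t)\le\frac{2q}{st},\qquad0<t\le1. \tag{12}$$

### B. Reduction to Least Squares

Give class 0 the label $y=1$ and class 1 the label $y=-1$. Represent a labeled point by $z=y(1,x^T)^T$. For fixed $\Omega\succeq0$, let $\beta$ minimize

$$L(\beta)=\tfrac12\beta^T\Omega\beta+\tfrac12\sum_{i=1}^n(1-z_i^T\beta)^2 .$$

**Proposition 1:** Suppose the populations have densities. Let $\theta$ be any function of the sample with $|\theta|\le1-\alpha$, and assign $x$ to $\Pi_0$ when $(1,x^T)\beta>\theta$. Under (4), $\Delta=n(\epsilon-\hat\epsilon^r)$ satisfies

$$E\Big(|\Delta|-\sqrt{nq/(2\pi)}\Big)_+=o(\sqrt{nq}), \tag{13}$$

uniformly in the populations, $\Omega$, and $\theta$.

We first deduce the upper bound in (6). By (F1), $\|\Delta\|_4\le C\sqrt{nq}$. Interpolation between $L^1$ and $L^4$ shows that (13) also holds in $L^2$. All the rules in Proposition 1 therefore have RMS at most a common value $\bar\kappa=(1+o(1))\sqrt{p/(2\pi n)}$.

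For $\Gamma=\hat\Sigma+\Lambda$, take $\Omega=\mathrm{diag}(0,(n-2)\Lambda)$. Put $a=n_0n_1/n$ and $D=d^T\Gamma^{-1}d$. The normal equations give the classical identity

$$(1,x^T)\beta=\frac{(n-2)(\alpha_0-\alpha_1)+2a\,W(x)}{n-2+aD}.$$

For $n\ge4$, the coefficient of $W$ lies in $(0,1]$, and the constant term is at most $1-2\alpha$ in absolute value. So, for populations with densities, each rule $W>w$ with $0\le w<\alpha$ has RMS at most $\bar\kappa$.

This last property is preserved when $W$ converges almost surely at the sample points and at independent test points. Indeed, the squared RMS is the expectation of a polynomial in the decisions at the sample points and at two test points from each class. Bounded convergence handles all but countably many $w$, and right-continuity in $w$ handles the rest. We take three such limits:

- For $\Lambda\succ0$, adding vanishing Gaussian noise to the data removes the assumption of densities.
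- Replacing $\Lambda$ by $\Lambda+tI$ and letting $t\downarrow0$ then gives case 2 in full.
- Taking $\Lambda=t\Gamma$, multiplying $W$ by $t$, and letting $t\to\infty$ gives case 1.

It remains to prove Proposition 1.

### C. Removal of Negligible Terms

Fix $0<\gamma<\alpha/2$. Call a term *negligible* if its expected absolute value is at most $(C\sqrt{\gamma\log(1/\gamma)}+o(1))\sqrt{nq}$. It suffices to bound the left side of (13) by such a quantity for every $\gamma$.

Let $m=\lceil1/\gamma\rceil$, and let $Kq$, with $K\ge1$, be at least twice the bound in (F4). Choose $\eta\in(0,1)$ with $\eta\log(eK/\eta)\le\gamma^2$. Put $k=\lceil\eta q\rceil$ and $\tau=\alpha\sqrt\eta/30$. Choose an integer $R$, and then $\rho\in(0,1/4]$, such that

$$c_0R\ge1+\log(eK/\eta),\qquad \frac{4\rho}{\gamma^2\tau^2}+R\Big(\frac{8\rho}{\eta}+\frac{4\rho}{\tau^2}\Big)\le\frac{\gamma^2}{K}. \tag{14}$$

Here $c_0>0$ is the constant in (23), which depends only on $\alpha$.

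Let $\ell(z)$ be the error indicator of the designed classifier. Then $\Delta$ is a sum of terms $\int\ell\,d\Pi_c-\ell(z_i)$. We use two observations repeatedly.

- By (F1) and Jensen's inequality, a group of conditionally independent, centered terms is negligible if its expected size is at most $C\gamma n$.
- Suppose $s$ i.i.d. points with law $\nu$ are split according to membership in a fixed set $A$. Recentering each term at $\nu(\cdot|A)$ or $\nu(\cdot|A^c)$, as appropriate, changes the sum by at most $|s\nu(A)-N(A)|$, for all $\ell$ simultaneously. This is $O(\sqrt n)$ in mean, hence negligible.

*Points of high leverage.* Reveal the first $\lceil\gamma n\rceil$ points of each class, and let $M_0=\Omega+\sum zz^T$, summed over these points. Call $z$ *light* if

$$z^TM_0^{-1}z\le h:=\frac{2q}{\gamma^2n}.$$

By (12), each remaining point fails to be light with probability at most $\gamma$. Reveal the indices and values of those that fail, and call the information so far $\mathcal F_0$. All revealed points contribute negligibly.

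Let $\beta^*$ minimize $E[L\mid\mathcal F_0]$, and put

$$r(z)=1-z^T\beta^*,\qquad b=\beta-\beta^*,\qquad M=\Omega+\sum_{i=1}^nz_iz_i^T,\qquad \xi=-\nabla L(\beta^*).$$

Then $Mb=\xi$. Given $\mathcal F_0$, the vector $\xi$ is the centered sum of the independent vectors $z_ir(z_i)$ over the unrevealed points. Also $\sum_iE[r(z_i)^2\mid\mathcal F_0]\le2L(0)=n$. Consequently,

$$E|b|_M^2\le E|\xi|_{M_0^{-1}}^2\le hn=2q/\gamma^2. \tag{15}$$

*Points far from the boundary.* Let $A$ be the set of light $z$ with $|z^T\beta^*|\le1-\alpha/2$, so that

$$\alpha/2\le r(z)\le2\qquad(z\in A). \tag{16}$$

Split the light points according to membership in $A$. For those outside $A$, compare the classifier with the $\mathcal F_0$-measurable rule $(1,x^T)\beta^*>0$, whose centered sum is $O(\sqrt n)$ in mean. The two rules can disagree at such a point only if $|z^Tb|\ge\alpha/2$. By (15), the expected number of sample points at which this happens is $O(q)$. By (F3), the two centered sums differ in mean by $O(q\log(en/q))=o(\sqrt{nq})$. Hence the points outside $A$ contribute negligibly.

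Call a class *active* if at least $\gamma n$ of its unrevealed points lie in $A$. An inactive class contributes negligibly. Let $\mathcal F_1$ reveal the whole sample except the values of the $A$-points of active classes not already revealed. Given $\mathcal F_1$, these points are independent, with a law $\nu_c$ on $A$ for class $c$.

*Pools and candidates.* Divide their indices into groups $G_1,\dots,G_R$ and a remainder $J_0$. The group $G_l$ has $s_l=\lceil\rho^l\gamma n\rceil$ indices from each active class. For large $n$, the union $G$ of the groups has at most $2\rho\gamma n$ indices per class, so it contributes negligibly. We generate the unrevealed points as follows, which does not change their distribution.

- For each level $l$ and active class $c$, draw a *pool* of $2s_l$ points from $\nu_c$. Select $s_l$ of them at random, without replacement, for $G_l$.
- For each $j\in J_0$, draw $m$ *candidates* $z_{j1},\dots,z_{jm}$ from the appropriate $\nu_c$. Set $z_j=z_{j\sigma_j}$, where the $\sigma_j$ are independent and uniform on $\{1,\dots,m\}$.

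Let $B=\sum zz^T$, summed over the pools of level $R$. It is almost surely invertible for large $n$. Let $J$ consist of those $j\in J_0$ all of whose candidates satisfy

$$z^TB^{-1}z\le h':=\frac{mq}{\gamma s_R}=O(q/n).$$

By (12), $E|J_0\setminus J|\le\gamma n$. Let $\mathcal F_2$ reveal everything except $(\sigma_j)_{j\in J}$. Given $\mathcal F_2$, these variables are still independent and uniform.

*Discretization.* By (F4), there is an $\mathcal F_1$-measurable set $T\subset\mathbb R^p$, with $|T|\le Kq$, such that two linear classifiers agreeing on $T$ disagree with $\nu_c$-probability at most $\gamma$ for each active class. Let $\Psi$ be the labeling of $T$ by the designed classifier. For each possible labeling, fix one linear classifier that produces it, and call its error indicator $\ell_\Psi$.

We make three changes in the sum over $J_0$. First replace $\ell$ by $\ell_\Psi$, which is negligible by (F2). Next replace each $\nu_c$-mean by the average over the candidates, which costs at most $C\sqrt{nq/m}$ in mean by (F1). Finally discard $J_0\setminus J$. Thus $\Delta-\Delta'$ is negligible, where

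$$\Delta'=\sum_{j\in J}\Big(\frac1m\sum_{i=1}^m\ell_\Psi(z_{ji})-\ell_\Psi(z_{j\sigma_j})\Big). \tag{17}$$

### D. Entropy of the Classifier

For $j\in J$, put $v_j=z_jr(z_j)-E[z_jr(z_j)\mid\mathcal F_2]$. With $g$ an independent standard Gaussian vector in $\mathbb R^q$, define

$$Q=B+\sum_{j\in J}\sum_{i=1}^mz_{ji}z_{ji}^T,\qquad Y=\sum_{j\in J}v_j+\delta Q^{1/2}g.$$

**Lemma 1:** There is $\delta>0$, depending only on $\alpha$ and $\gamma$, such that eventually $H(\Psi\mid Y,\mathcal F_2)\le2\gamma^2q$. Here $H$ is Shannon entropy with natural logarithms.

*Proof:* We construct a convex set that is determined by $(Y,\mathcal F_2)$, usually contains $b$, and usually produces few labelings of $T$.

*Step 1: Linearization.* Define

$$S_j=\frac1m\sum_iz_{ji}z_{ji}^T,\qquad X_j=z_jz_j^T-S_j,\qquad S=\sum_{j\in J}S_j,\qquad X=\sum_{j\in J}X_j.$$

Let $\bar M=M-X$ and $\bar\xi=\xi-\sum_Jv_j$. Both are $\mathcal F_2$-measurable, and $\bar M\succeq M_0+S$. Put $\zeta=X\bar M^{-1}\xi$ and $w=M^{-1}\zeta$. Then $b=\bar M^{-1}\xi-w$, and $Mb=\xi$ gives

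$$\bar Mb-\bar\xi-Y=-Xb-\delta Q^{1/2}g,\qquad Xb=\zeta-\sum_Jz_j(z_j^Tw)+Sw. \tag{18}$$

We claim that $|\zeta|_{Q^{-1}}$ and $|w|_M=|\zeta|_{M^{-1}}$ are $o(\sqrt q)$ in $L^2$. Write $\zeta=\zeta_1-\zeta_2+\zeta_3$, where

$$\zeta_1=\sum_Jz_j(z_j^T\bar M^{-1}v_j),\quad \zeta_2=\sum_JS_j\bar M^{-1}v_j,\quad \zeta_3=\sum_JX_j\bar M^{-1}(\xi-v_j).$$

By lightness and (16), $|z^T\bar M^{-1}v_j|\le4h$ for every candidate $z$. For $D=Q$ or $D=M$ we have $\sum_Jz_jz_j^T\preceq D$, and so

$$\Big|\sum_Jc_jz_j\Big|^2_{D^{-1}}\le\sum_Jc_j^2\quad\text{for all real }c_j. \tag{19}$$

Hence $|\zeta_1|^2_{D^{-1}}\le16nh^2=o(q)$.

Now let $D=Q$ or $D=M_0$. Every candidate with index in $J$ has $|z|^2_{D^{-1}}\le h'':=\max(h,h')$. Given $\mathcal F_2$, the terms of $\zeta_2$ are independent and centered, so $E|\zeta_2|^2_{D^{-1}}\le16nh^2h''=o(q)$. The vector $\zeta_3$ is the sum of the conditionally orthogonal terms $X_j\bar M^{-1}\bar\xi$ and $X_j\bar M^{-1}v_i+X_i\bar M^{-1}v_j$, $i<j$. Therefore

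$$E|\zeta_3|^2_{D^{-1}}\le2E\sum_J|X_j\bar M^{-1}(\xi-v_j)|^2_{D^{-1}}\le2h''E\sum_J|\bar M^{-1}(\xi-v_j)|^2_{S_j}\le2h''E|\bar M^{-1}\xi|_S^2 .$$

The last inequality holds because adding the independent centered vector $v_j$ can only increase an expected squared norm. Since $\bar M\succeq M_0+S$, (15) bounds the right side by $2h''hn=o(q)$. As $M\succeq M_0$, the claim follows.

*Step 2: The convex set.* By (18), (19), and the claim, with probability tending to one,

$$B^{-1/2}(\bar Mb-\bar\xi-Y)\in A_1\mathbb B(2\delta\sqrt q)+A_2\mathbb B(\delta\sqrt q),$$

where $A_1=B^{-1/2}Q^{1/2}$ and $A_2=B^{-1/2}SM_0^{-1/2}$. The sums of the singular values of these matrices are at most $\sqrt{q(q+mnh')}$ and $n\sqrt{hh'}$, respectively. Both are at most $C_1q$, where $C_1$ depends only on $\alpha$ and $\gamma$.

Take the $\lfloor k/6\rfloor$ leading left singular vectors of each matrix, and let $\mathcal V$ be the image of their joint span under $B^{1/2}$. Then $\dim\mathcal V\le k/3$, and all remaining singular values are at most $6C_1/\eta$. Set $\delta=\tau\eta/(18C_1)$, and define

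$$\mathcal C=\Big\{b':\ \bar Mb'-\bar\xi-Y\in\mathcal V+B^{1/2}\mathbb B(\tau\sqrt q),\quad \sum_{i\in G}(z_i^Tb')^2\le\tau^2q\Big\}. \tag{20}$$

This set is convex and is determined by $(Y,\mathcal F_2)$. The vector $b$ satisfies its first condition with probability tending to one. Exchangeability within classes and (15) give $E\sum_G(z_i^Tb)^2\le4\rho q/\gamma^2$. Hence

$$P(b\notin\mathcal C)\le\frac{4\rho}{\gamma^2\tau^2}+o(1). \tag{21}$$

*Step 3: The set rarely meets a given affine subspace.* Let $Z_l$ be the matrix whose columns are the pool points of levels $l,\dots,R$. It has rank $q$, because $Z_lZ_l^T\succeq B$. Let $\mathsf P_l$ be the orthogonal projection onto its row space.

Let $a_l$ be the vector, indexed by pool points, that equals $r(z)$ at the selected points of level $l$ and zero elsewhere. Write $a_{>l}=\sum_{i>l}a_i$, and let $\bar a_{>l}$ be its mean given the pools.

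Let $t_l$ be the sum of the diagonal entries of $\mathsf P_l$ over levels greater than $l$. In each class these levels hold at most a fraction $2\rho$ of the columns, so $Et_l\le2\rho q$ by exchangeability. The selection indicators of a pool of size $2s$ have covariance matrix

$$\frac{s}{2(2s-1)}\Big(I-\frac{\mathbf 1\mathbf 1^T}{2s}\Big). \tag{22}$$

With (16), this gives $E|\mathsf P_l(a_{>l}-\bar a_{>l})|^2\le2Et_l\le4\rho q$. Thus the event

$$\mathcal G=\big\{t_l\le k/4\ \text{ and }\ |\mathsf P_l(a_{>l}-\bar a_{>l})|\le\tau\sqrt q\ \text{ for all }l\big\}$$

fails with probability at most $R(8\rho/\eta+4\rho/\tau^2)$.

Condition now on everything except the selections within the pools. This fixes $Y$, $\mathcal V$, $B$, and all $Z_l$. Let $F$ be a fixed affine subspace of codimension $k-1$. Obtain $M^{(l)}$ and $\xi^{(l)}$ from $\bar M$ and $\bar\xi$ by deleting the terms $zz^T$ and $zr(z)$ that belong to $G_l,\dots,G_R$. The affine subspace

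$$F_l=M^{(l)}F-\xi^{(l)}-Y+\mathcal V$$

depends only on the selections at levels below $l$. Its codimension is at least $k-1-k/3\ge k/2$.

Suppose $b'\in\mathcal C\cap F$. Let $e$ have entries $z^Tb'$ at the selected points of levels $l,\dots,R$, and zero elsewhere. By (20),

$$Z_l(a_l+a_{>l}-e)+B^{1/2}u\in F_l\quad\text{for some }u,\qquad |e|,|u|\le\tau\sqrt q.$$

Since $B\preceq Z_lZ_l^T$, we can write $B^{1/2}u=Z_lu'$ with $|u'|\le|u|$. The normal space $U_l$ of the preimage $Z_l^{-1}(F_l)$ lies in the row space of $Z_l$ and has dimension at least $k/2$. It follows that on $\mathcal G$,

$$D_l:=\mathrm{dist}\big(a_l+\bar a_{>l},\,Z_l^{-1}(F_l)\big)\le3\tau\sqrt q\le\alpha\sqrt k/10\qquad\text{for every }l.$$

Fix the selections below level $l$, and suppose $t_l\le k/4$. The diagonal entries of the projection $\mathsf P_{U_l}$ onto $U_l$ then sum to at least $k/4$ over level $l$. By (22), the covariance of the level-$l$ indicators dominates one quarter of a projection of corank at most two. Using (16), we obtain

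$$ED_l^2\ge\mathrm{tr}\big(\mathsf P_{U_l}\mathrm{Cov}(a_l)\big)\ge\alpha^2k/64-2.$$

Moreover, $D_l$ is a convex 2-Lipschitz function of these indicators. By (F5) its variance is bounded, so $ED_l\ge\alpha\sqrt k/9$ for large $q$. A second application of (F5) gives, for large $q$,

$$P\big(D_l\le\alpha\sqrt k/10\mid a_1,\dots,a_{l-1}\big)\le e^{-c_0k}, \tag{23}$$

with $c_0$ depending only on $\alpha$. Multiplying over the levels yields

$$P(\mathcal G,\ \mathcal C\cap F\ne\emptyset)\le e^{-c_0Rk}. \tag{24}$$

*Step 4: Counting labelings.* Consider the classifiers $(1,x^T)(\beta^*+b')>\theta'$, with $b'\in\mathcal C$ and $\theta'\in\mathbb R$. Suppose they shatter a set $T'\subset T$ of size $k$. By Radon's theorem $T'$ is affinely independent. Hence the set $F$ of all $b'$ for which $(1,x^T)(\beta^*+b')$ is constant on $T'$ is an affine subspace of codimension $k-1$.

For each of the $2^k$ labelings, choose a corresponding vector of scores $\big((1,x^T)(\beta^*+b')-\theta'\big)_{x\in T'}$. Their convex hull contains zero. Otherwise some vector $u$ would have positive inner product with all of them, and this fails for the score vector that is positive exactly where $u$ is negative. By convexity, $\mathcal C$ meets $F$.

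There are at most $(eK/\eta)^k$ choices of $T'$. By (14), (21), and (24), outside an event of probability $\gamma^2/K+o(1)$, we have $b\in\mathcal C$ and no $k$-subset of $T$ is shattered. In that case, Sauer's lemma confines $\Psi$ to a list of at most $(eK/\eta)^k$ labelings, determined by $(Y,\mathcal F_2)$. Therefore

$$H(\Psi\mid Y,\mathcal F_2)\le\log2+k\log(eK/\eta)+\big(\gamma^2/K+o(1)\big)Kq\log2,$$

which is eventually at most $2\gamma^2q$. ∎

### E. Information in a Smoothed Sum

**Lemma 2:** Fix $m$ and $\delta>0$. Let $\sigma_j$ be at most $n$ independent variables, uniform on $\{1,\dots,m\}$. Let $v_j=v_j(\sigma_j)\in\mathbb R^q$ be centered, with $|v_j|^2\le h_1=O(q/n)$ and $V=\sum\mathrm{Cov}(v_j)\preceq I$. Put $Y=\sum v_j+\delta g$. Let $\mathrm{tv}_j$ be the total variation distance between the law of $\sigma_j$ given $Y$ and the uniform law. Then, under (4) and uniformly over such vectors,

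$$E\Big(\sum_j\mathrm{tv}_j-\sqrt{nq/(2\pi)}\Big)_+=o(\sqrt{nq}).$$

*Proof:* Define

$$\mathcal E(u)=\exp\Big(\frac{g^Tu}{\delta}-\frac{|u|^2}{2\delta^2}\Big),\qquad \mathcal E_2(u)=\mathcal E(u)-1-\frac{g^Tu}{\delta}.$$

If $\varphi$ is bounded and $(u,\sigma)$ is independent of $g$, a Gaussian shift gives $E\varphi(Y+u)=E[\varphi(Y)\mathcal E(u)]$. Also, with $t=u^Tu'/\delta^2$ and $|t|\le1$,

$$E_g[\mathcal E_2(u)\mathcal E_2(u')]=e^t-1-t\in[0,t^2]. \tag{25}$$

Put $\psi(Y)=E[g\mid Y]/\delta$ and $V_\delta=V+\delta^2I$. We first show that

$$E|\psi(Y)-V_\delta^{-1}Y|^2=o(q). \tag{26}$$

Let $u_j=v_j(\sigma_j')-v_j(\sigma_j)$, where $\sigma'$ is an independent copy of $\sigma$, and let $E'$ denote averaging over $\sigma'$. Exchanging $\sigma_j$ and $\sigma'_j$ shows that $E[u_j(\varphi(Y)+\varphi(Y+u_j))]=0$. Hence $\sum_jE'[u_j(1+\mathcal E(u_j))]$ has conditional mean zero given $Y$.

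With $\hat V=\sum v_jv_j^T\preceq mI$, we have $\sum E'u_j=\delta g-Y$ and $\sum E'u_ju_j^T=V+\hat V$. Expanding $\mathcal E$ therefore gives

$$2\big(Y-V_\delta\psi(Y)\big)=E\Big[(\hat V-V)g/\delta+\sum_jE'[u_j\mathcal E_2(u_j)]\ \Big|\ Y\Big].$$

Inside the conditional expectation, the first term has mean square $E\|\hat V-V\|_F^2/\delta^2\le nh_1^2/\delta^2$. For the second, expand its square as a double sum and apply (25), using $|u_j|^2\le4h_1$. Its mean square is at most

$$4h_1\delta^{-4}E\|V+\hat V\|_F^2\le4h_1\delta^{-4}(m+1)^2q.$$

Both bounds are $o(q)$. Since $V_\delta\succeq\delta^2I$, this proves (26).

The Gaussian shift also gives $mP(\sigma_j=i\mid Y)=E[\mathcal E(v_j(i)-v_j)\mid Y]$. Expand $\mathcal E$ and subtract the average of this identity over $i$. By (25),

$$mP(\sigma_j=i\mid Y)-1=v_j(i)^T\psi(Y)+\varrho_{ji},\qquad\|\varrho_{ji}\|_2\le8h_1/\delta^2. \tag{27}$$

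The quantity $\mathrm{tv}_j$ is the average over $i$ of the positive part of (27). Define

$$f(u)=\frac1m\sum_{j,i}\big(v_j(i)^Tu\big)_+ .$$

This function is convex, and it is $\sqrt n$-Lipschitz because $V\preceq I$. By (26) and (27),

$$E\Big|\sum_j\mathrm{tv}_j-f(V_\delta^{-1}Y)\Big|\le\sqrt n\,o(\sqrt q)+O(q)=o(\sqrt{nq}). \tag{28}$$

The variable $v_j(i)^TV_\delta^{-1}Y$ has variance $|v_j(i)|^2_{V_\delta^{-1}}$. It is the sum of a Gaussian term and independent centered terms bounded by $h_1/\delta^2$. By (F6) and the Cauchy-Schwarz inequality,

$$Ef(V_\delta^{-1}Y)\le\frac1{m\sqrt{2\pi}}\sum_{j,i}|v_j(i)|_{V_\delta^{-1}}+O(q)\le\sqrt{\frac{n\,\mathrm{tr}(V_\delta^{-1}V)}{2\pi}}+O(q)\le\sqrt{\frac{nq}{2\pi}}+O(q).$$

Finally, $y\mapsto f(V_\delta^{-1}y)$ is convex and $\sqrt n/\delta^2$-Lipschitz, and $\sum E'u_ju_j^T\preceq(m+1)I$. The Efron-Stein inequality in $\sigma$ and the Gaussian Poincaré inequality in $g$ [11] give $\mathrm{Var}\,f(V_\delta^{-1}Y)=O(n)=o(nq)$. Together with (28), this proves the lemma. ∎

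### F. Completion of the Proof of Proposition 1

Work conditionally on $\mathcal F_2$. Put $t_*=\sqrt{nq/(2\pi)}$ and $\chi=\mathrm{sign}(\Delta')I_{\{|\Delta'|>t_*\}}$, so that

$$(|\Delta'|-t_*)_+=\chi\Delta'-|\chi|t_*.$$

Let $H_*=H(\Psi,\chi\mid Y)$. Starting from $J'=\emptyset$, keep adding to $J'$ any index $j\in J$ whose conditional mutual information satisfies

$$I(\sigma_j;\Psi,\chi\mid Y,\sigma_{J'})>H_*/(\gamma n).$$

By the chain rule, the process stops with $|J'|\le\gamma n$. The set $J'$ depends only on $\mathcal F_2$. By (F1), its terms contribute at most $C\sqrt{\gamma nq}$ in mean to (17).

For $j\notin J'$, Pinsker's inequality bounds the expected total variation distance between the laws of $\sigma_j$ given $(Y,\sigma_{J'},\Psi,\chi)$ and given $(Y,\sigma_{J'})$ by $\sqrt{H_*/(2\gamma n)}$. Let $\mathrm{tv}_j$ be the distance of the latter law from the uniform law. Given $(Y,\sigma_{J'},\Psi,\chi)$, the function $\ell_\Psi$ is fixed and takes values in $\{0,1\}$. Consequently,

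$$E(|\Delta'|-t_*)_+\le C\sqrt{\gamma nq}+\sqrt{\frac{nH_*}{2\gamma}}+E\Big(\sum_{j\in J\setminus J'}\mathrm{tv}_j-t_*\Big)_+ .$$

By independence, the law of $\sigma_j$ given $(Y,\sigma_{J'})$ is its law given $Q^{-1/2}(Y-\sum_{J'}v_i)$. The vectors $Q^{-1/2}v_j$ have squared norm at most $16h'$, and their covariance matrices sum to at most $(4/m)I\preceq I$. By Lemma 2, the last term is $o(\sqrt{nq})$, uniformly in the conditioning.

Now average over $\mathcal F_2$. Lemma 1 gives $EH_*\le2\gamma^2q+\log3$, so the middle term is negligible by Jensen's inequality. Since $\Delta-\Delta'$ is also negligible, letting $\gamma\downarrow0$ proves (13). ∎

## APPENDIX B
## PROOF OF THEOREM 1: LOWER BOUND

Take $\Pi_c=N(0,\alpha_c^2\Sigma)$, and change coordinates so that $\Sigma=I$. In case 1, $\Gamma$ becomes $I$. In case 2, choose the original scale so large that the transformed $\Lambda$ has norm at most $1/n$. Since $p/n\to0$, each class's normalized Wishart matrix converges to $I$ in operator norm, in probability. In both cases, therefore, the condition number $\varkappa$ of $\Gamma$ tends to 1 in probability.

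The centered sample points $e_i=x_i-\bar x_c$, and hence $\Gamma$, are independent of the sample means. Moreover, $d\sim N(0,I/n)$.

With $u=\bar x^T\Gamma^{-1}d/|\Gamma^{-1}d|$, the actual error is

$$\epsilon=\alpha_0\Phi(u/\alpha_0)+\alpha_1\Phi(-u/\alpha_1)=\tfrac12+O(u^2).$$

Since $Eu^2\le E|\bar x|^2=p/(4n)$, we have $E\epsilon=\frac12+O(p/n)$.

At a sample point, $W(x_i)=e_i^T\Gamma^{-1}d+\frac12y_id^T\Gamma^{-1}d$. The symmetry $d\mapsto-d$ gives

$$\tfrac12-P(x_i\text{ is misclassified})=\tfrac12P\Big(|e_i^T\Gamma^{-1}d|<\tfrac12d^T\Gamma^{-1}d\Big)\ge\tfrac12P\Big(|\omega|<\frac{|d|}{2\varkappa|e_i|}\Big),$$

where $\omega$ is the cosine of the angle between $d$ and $\Gamma^{-1}e_i$. This cosine is distributed as one coordinate of a uniform unit vector, and it is independent of $|d|$ and of the centered points. The density of $\sqrt p\,\omega$ converges to the standard normal density uniformly near zero. Also $|d|\sim\sqrt{p/n}$ and $|e_i|\sim\alpha_c\sqrt p$ in probability. The right side is therefore at least

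$$\frac{1-o(1)}{2\alpha_c}\sqrt{\frac p{2\pi n}}.$$

Weighting by $\alpha_c$ and adding the two classes gives $E[\epsilon-\hat\epsilon^r]\ge(1-o(1))\sqrt{p/(2\pi n)}$. Since $|\mathrm{Bias}|\le\mathrm{RMS}$, this and Appendix A prove the theorem. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Place both populations on the first coordinate axis. There, for every choice of $\Gamma$, the rule chooses the nearer sample mean. Let $\Pi_0$ have mass $1/n_0$ at the point $n_0$ and its remaining mass at $0$. Let $\Pi_1$ be concentrated at $-a$, where $1<a<n_0/(n_0-1)$.

With probability $(1-1/n_0)^{n_0-1}\ge1/e$, exactly one sample point of class 0 is nonzero. Then $\bar x_0=1$ and $\epsilon=0$. Leaving out any of the $n_0-1$ zeros moves $\bar x_0$ to $n_0/(n_0-1)>a$, so that zero is misclassified. On this event $\hat\epsilon^l-\epsilon\ge(n_0-1)/n$, which gives (7). ∎

## APPENDIX D
## PROOF OF THEOREM 3

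Let $r=\lfloor p/2\rfloor$, and let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis. Take both populations to be the law of $\mathbf e_{2j-1}+u\mathbf e_{2j}$, where $j$ is uniform on $\{1,\dots,r\}$ and $u$ is independently uniform on $[0,1]$. Every classifier has actual error $1/2$. Hence $\epsilon(\psi)-\hat\epsilon^r(\psi)=\sum_iy_i\hat y_i/(2n)$, where $\hat y_i=\pm1$ is the predicted label.

A linear classifier can place a separate threshold on each of the $r$ segments. Consider a segment containing $s$ sample points, and let $S_0,\dots,S_s$ be the partial sums of their labels, ordered by $u$. A suitable threshold contributes $2\max_tS_t-S_s\ge0$ to $\sum y_i\hat y_i$.

Here $s\sim n/r$ in probability, with $n/r\to\infty$ and $n/r=o(n)$. The labels are drawn without replacement from a balanced set of $n$ signs, so they are within $o(1)$ in total variation of independent signs. By Donsker's theorem, $(2\max S_t-S_s)/\sqrt s$ converges in law to $2\max_{t\le1}B_t-B_1$, where $B_t$ is standard Brownian motion. The limit has mean $2\sqrt{2/\pi}$. By Fatou's lemma, the left side of (10) is at least

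$$(1-o(1))\,\frac r{2n}\cdot2\sqrt{\frac2\pi}\sqrt{\frac nr}=(1-o(1))\sqrt{\frac p{\pi n}}.\qquad∎$$

## APPENDIX E
## PROOF OF THEOREM 4

Let both populations be uniform on $\{\mathbf e_1,\dots,\mathbf e_p\}$, so that $\epsilon=1/2$. Let $N_{cj}$ count the sample points of class $c$ at $\mathbf e_j$. Then

$$W(\mathbf e_j)=\frac2n(N_{0j}-N_{1j})-\frac2{n^2}\sum_i(N_{0i}^2-N_{1i}^2).$$

The last sum has mean zero and, by the Efron-Stein inequality, variance $O(n)$. With probability tending to one, each point $\mathbf e_j$ with $N_{0j}\ne N_{1j}$ is therefore assigned to its majority class. On this event, $\epsilon-\hat\epsilon^r=\sum_j|N_{0j}-N_{1j}|/(2n)$.

The counts $N_{0j},N_{1j}$ have bounded second moments and converge in law to independent Poisson variables $N,N'$ with mean $1/(2\lambda)$. Hence

$$E[\epsilon-\hat\epsilon^r]\to\frac\lambda2E|N-N'|=\frac12e^{-1/\lambda}\big(I_0(1/\lambda)+I_1(1/\lambda)\big),$$

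where $I_0,I_1$ are modified Bessel functions. The expansion $I_\nu(t)=e^t(2\pi t)^{-1/2}\big(1-\frac{4\nu^2-1}{8t}+O(t^{-2})\big)$ gives the first part of (11). The second part follows from $\kappa^G\to\Phi(\sqrt\lambda)-\frac12$. ∎
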